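# Confidence Horizons with a Budget of Peeks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group sequential interval may be inspected at $K$ times fixed in advance, while a confidence horizon may be inspected at every time in a window. We study a case in between: *how wide must the interval be if the analyst has only $K$ peeks, but times each one using the data already seen?* For the square-root boundary we answer this question as the level $\alpha$ tends to zero, for all $K$ at once. Such peeks cost a fraction $1-2^{1-K}$ of the extra width needed for continuous monitoring. For each fixed $K$ we find the worst-case miscoverage with its exact leading constant, which extends the leading term of the two-stage formula of Proschan and Hunsberger to any number of stages. When $K$ grows, the share of the error budget that can be spent rises from zero to one around $K=\log_2\log\log(1/\alpha)$. The transition has a limiting profile, and the same profile governs Ville's inequality and the Robbins–Siegmund confidence sequence.

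## 1 Introduction

Mathis and Waudby-Smith [10] introduced *confidence horizons*, which are large-sample intervals that hold simultaneously at all sample sizes in a window $[m,\Delta m]$. Their basic example is
$$C_t(c)=\hat\mu_t\pm c\,\hat\sigma_t/\sqrt t .$$
It is the continuously monitored version of Pocock's group sequential design [13], and it needs a larger critical value $c$.

The larger value buys two freedoms. The analyst may look as often as she likes, and she may decide when to look after seeing data. In many studies only the second is of use. A monitoring committee can meet only a few times, but it will want to meet sooner when the statistic is near the boundary. It is therefore natural to ask how much of the extra width is still needed when peeks are few but adaptively timed. At small levels, most of it is.

> **Theorem 1.1** (The price of $K$ peeks; *informal*). Let $c_K$ be the smallest critical value for which $C_t(c_K)$ has asymptotic coverage $1-\alpha$ under every way of choosing $K$ peeks in $[m,\Delta m]$. Thus $c_1$ is the usual normal quantile and $c_\infty$ belongs to the confidence horizon. As $\alpha\to0$, uniformly in $K$,
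> $$\frac{c_K-c_1}{c_\infty-c_1}=1-2^{1-K}+o(1).$$
> Moreover, the largest probability with which $K$ peeks can catch the confidence horizon missing the mean is
> $$\alpha\,\big\{\Pi\big(K-1-\log_2\log\log(1/\alpha)\big)+o(1)\big\},$$
> where $\Pi$ is a continuous distribution function that does not depend on $\Delta$.

A single data-dependent scheduling decision thus costs half of the premium for continuous monitoring, and each further one costs half of what remains. Any fixed number of prespecified looks costs a vanishing share.

**Outline.** Section 2 recalls confidence horizons. Section 3 defines their $K$-peek version and states the main results, Theorems 3.2, 3.3 and 3.4. Section 4 derives Theorem 1.1 and compares it with group sequential methods. The longer proofs are in Appendix A.

**Notation.** We write $W$ and $B$ for standard Wiener processes and put $Z_t=W(t)/\sqrt t$. The variable $N$ is standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$. We set $L=\log(1/\alpha)$ and $\beta_k=2^{-k}$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

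**Brief Literature Review.** The closest result is that of Proschan and Hunsberger [15]. They showed that choosing the size of a second stage from the first can raise the level of a one-sided test from $\bar\Phi(c)$ to exactly $\bar\Phi(c)+e^{-c^2/2}/4$. Graf and Bauer [3] also let the allocation rate change at the interim look. For error-spending designs, data-dependent timing was examined numerically in [6, 14]; see also [4]. We know of no published formula for the worst case with three or more stages, and no result in which their number grows. Adaptive designs such as [7] avoid the inflation by reweighting the stages, whereas we keep the ordinary sample mean.

Two ideas in the proofs are borrowed. That each stage can reduce the distance to a boundary to about its square root underlies the multistage procedures of Lorden [8] and Bartroff [1, 2], whose objective is sampling cost. Similar exponents occur for batched bandits [11]. The change to a mixture over drifts goes back to Robbins and Siegmund [16] and Lai and Siegmund [5]. The continuous-monitoring case of Theorem 3.4 is classical to first order [9, 12].

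## 2 Preliminaries

Let $X_1,X_2,\dots$ be i.i.d. with mean $\mu$ and finite positive variance. Let $\hat\mu_t$ and $\hat\sigma_t^2$ be the sample mean and variance. For $1<\Delta<\infty$ define
$$p_\infty(c)=\mathsf P\Big(\sup_{1\le t\le\Delta}|Z_t|\ge c\Big).$$
This is the continuous function $1-\Psi(c;\Delta,1/2)$ of [10]. If $p_\infty(c_\infty)=\alpha$, then
$$\lim_{m\to\infty}\mathsf P\big(\forall t\in[m,\Delta m]:\ \mu\in C_t(c_\infty)\big)=1-\alpha,$$
and these intervals are called the *root confidence horizon*.

Horizons of width proportional to $t^{-q}$ are also constructed in [10], with explicit distribution functions for $q\in\{0,1/2,1\}$. For $q=1$, the reflection principle shows that one look at the end of the window already spends at least half of $\alpha$. By time inversion, one look at the start does the same for $q=0$. The root horizon spreads its error over the whole window, and it is the case we study.

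## 3 Confidence Horizons with $K$ Peeks

### 3.1 Defining $K$-Peek Confidence Horizons

**Definition 1.** A *$K$-peek plan* is a sequence of times $\tau_1\le\dots\le\tau_K$ such that $\tau_1$ is deterministic and each $\tau_{k+1}$ is a measurable function of the observations up to time $\tau_k$.

The analyst therefore commits to the next peek before seeing any more data. Define
$$p_K(c)=\sup\ \mathsf P\big(\exists k\le K:\ |Z_{\tau_k}|\ge c\big),$$
where the supremum is over plans for $W$ with values in $[1,\Delta]$. We also allow $\Delta=\infty$, meaning values in $[1,\infty)$. Let $p_{K,m}(c)$ be the supremum of $\mathsf P(\exists k\le K:\mu\notin C_{\tau_k}(c))$ over plans for the data with integer values in $[m,\Delta m]$.

**Proposition 3.1** (Validity for i.i.d. data). *Let $1<\Delta<\infty$. Each $p_K$ is continuous on $(0,\infty)$, $p_K\uparrow p_\infty$, and for every $c>0$,*
$$\lim_{m\to\infty}\ \sup_{K\ge1}\ |p_{K,m}(c)-p_K(c)|=0 .$$

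The proof is in Appendix A.5. Put $c_K=\min\{c:p_K(c)\le\alpha\}$. We call the intervals $C_t(c_K)$ the *$K$-peek confidence horizon*. Their worst-case asymptotic coverage is exactly $1-\alpha$.

The function $p_K$ is given by backward induction. Suppose that $Z_t=z$ at the present peek and that $k$ peeks remain, to be made by time $\Lambda t$. Let $V_k(z,\Lambda)$ be the largest probability of seeing $|Z|\ge c$ now or at one of them. Then $V_k=1$ for $|z|\ge c$. For $|z|<c$ we have $V_0=0$ and
$$V_{k+1}(z,\Lambda)=\sup_{\eta\ge0:\ s^2\le\Lambda}\mathbb E\,V_k\Big(\frac{z+\eta N}{s},\frac{\Lambda}{s^2}\Big),\qquad s=\sqrt{1+\eta^2},\tag{1}$$
where the next peek is at time $s^2t$. Since $V_k$ is nondecreasing in $\Lambda$, the first peek is best made at time $1$. Hence $p_K(c)=\mathbb E\,V_{K-1}(N,\Delta)$.

### 3.2 A Fixed Number of Peeks

Define positive constants by
$$\kappa_1=\frac1{\sqrt{2\pi}},\qquad \kappa_{k+1}=\kappa_k\,\max_{a\in\mathbb R}\int_0^\infty(2v)^{-\beta_k}\,\phi(v-a)\,dv .\tag{2}$$

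**Theorem 3.2** (Exact worst-case miscoverage). *Fix $K\ge2$ and $1<\Delta\le\infty$, and let $\beta=2^{1-K}$. As $c\to\infty$,*
$$p_K(c)\sim\kappa_{K-1}\;c^{1-2\beta}\phi(c)\int_{1/\Delta}^1u^{\beta-1}(1-u)^{-\beta}\,du .$$

The proof is in Appendix A.3. For $K=2$ the formula reads
$$p_2(c)\sim\pi^{-1}\arccos(\Delta^{-1/2})\,e^{-c^2/2}.$$
At $\Delta=\infty$ this is twice the leading term of the one-sided formula in [15], as it should be. In general, $K$ peeks multiply the error of a single look by a factor of order $c^{2-2^{2-K}}$. The successive orders are $c,c^{3/2},c^{7/4},\dots$, and continuous monitoring gives $c^2$. No Bonferroni factor depending only on $K$ can be valid at all levels.

### 3.3 An Arbitrary Number of Peeks

We begin with a simpler problem. The likelihood ratio $e^{B(t)-t/2}$ reaches $e^y$ with probability $e^{-y}$, which is equality in Ville's inequality. For $y>0$, let $r_K(y)$ be the share of this probability that $K$ peeks in $[0,\infty)$ can capture:
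$$r_K(y)=e^{y}\,\sup\ \mathsf P\big(\exists k\le K:\ B(\tau_k)-\tau_k/2\ge y\big).$$

**Theorem 3.3** (Ville's inequality with $K$ peeks). *The following hold with universal constants.*

*(a) For all $K\ge1$ and $y>0$, $\ r_K(y)\asymp(1+y)^{-2^{-K}}$.*

*(b) The limit $\Pi(x)=\lim_{j\to\infty}r_j(\exp 2^{j-x})$ exists for every real $x$. As $y\to\infty$,*
$$\sup_{K\ge0}\big|r_K(y)-\Pi(K-\log_2\log y)\big|=O\Big(\frac{\log\log y}{\log y}\Big).$$

*(c) The function $\Pi$ is nondecreasing and Lipschitz. It satisfies $0<\Pi(x)<1$ and $\Pi(x)\asymp\exp(-2^{-x})$ for all real $x$, and $\Pi(\infty)=1$.*

The proof is in Appendix A.1. Its main step shows that $r_K$ is a Lipschitz function of $\log\log y$, with a constant independent of $K$. The next theorem transfers the result to confidence horizons.

**Theorem 3.4** (Uniformity in the number of peeks). *Fix $1<\Delta<\infty$. The following hold for all $K\in\{1,2,\dots,\infty\}$, with constants depending only on $\Delta$.*

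*(a) For $c\ge1$, $\ p_K(c)\asymp c^{\,1-2^{2-K}}\phi(c)$.*

*(b) As $c\to\infty$,*
$$p_K(c)=c\,\phi(c)\log\Delta\,\Big\{\Pi(K-2-\log_2\log c)+O\Big(\frac{\log\log c}{\log c}\Big)\Big\}.$$

The profile also appears on an unbounded horizon. The Robbins–Siegmund confidence sequence miscovers when $Z_t^2\ge c^2+\log t$ for some $t\ge1$. This has probability $2\bar\Phi(c)+2c\phi(c)$ [16]. Let $p_K^{\rm RS}(c)$ be the largest probability of observing a miscoverage with $K$ peeks in $[1,\infty)$.

**Proposition 3.5** (Confidence sequences). *As $c\to\infty$,*
$$\sup_{K\ge1}\Big|\frac{p_K^{\rm RS}(c)}{2c\phi(c)}-\Pi(K-2-\log_2\log c)\Big|\to0 .$$

Theorem 3.4 and Proposition 3.5 are proved in Appendix A.4.

## 4 Adaptive Peeks and Group Sequential Methods

We now restate Theorem 3.4 in terms of the level.

**Corollary 4.1** (Widths and error budgets). *Fix $1<\Delta<\infty$. As $\alpha\to0$, uniformly in $K$,*
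$$c_K^2=2L+(1-2^{2-K})\log L+O(1),\qquad \frac{c_K-c_1}{c_\infty-c_1}=1-2^{1-K}+O\Big(\frac1{\log L}\Big).$$
*The share of the root horizon's error budget that $K$ peeks can spend satisfies*
$$\frac{p_K(c_\infty)}{\alpha}\asymp L^{-2^{1-K}},\qquad \frac{p_K(c_\infty)}{\alpha}=\Pi(K-1-\log_2\log L)+O\Big(\frac{\log\log L}{\log L}\Big).$$
*This share tends to $0$ if and only if $K-\log_2\log L\to-\infty$. It tends to $1$ if and only if $K-\log_2\log L\to+\infty$.*

*Proof.* Take logarithms in $p_K(c_K)=\alpha$ and use Theorem 3.4(a). This gives
$$c_K^2=2L+2(1-2^{2-K})\log c_K+O(1),$$
so $2\log c_K=\log L+O(1)$, and the first formula follows. The second follows because $(c_K+c_1)/(c_\infty+c_1)=1+O(\log L/L)$.

For the shares, divide the estimates of Theorem 3.4 by their versions with $K=\infty$. Then use $\log_2\log c_\infty=\log_2\log L-1+O(1/\log L)$ and Theorem 3.3(c). ∎

**Remark 4.2** (Prespecified looks). With $K$ looks fixed in advance, the union bound limits the miscoverage to $2K\bar\Phi(c)$. The squared critical value is then at most $c_1^2+2\log K$, and the share of the horizon's budget that is spent is $O(K/L)$. A fixed schedule therefore needs at least of order $\log(1/\alpha)$ looks to spend a constant share. An adaptive schedule needs $\log_2\log\log(1/\alpha)+O(1)$.

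## 5 Discussion

At small levels, the freedom to time a few looks from the data costs nearly as much as the freedom to look continuously. This supports the use of a confidence horizon even when only a few analyses are planned, unless their times are fixed beforehand.

Our limits take $m\to\infty$ first and $\alpha\to0$ second, and the error terms in the second limit decay slowly. At a conventional level, $c_K$ should be computed from (1). We have no closed form for $\Pi$, and we have not treated martingale-dependent data.

## A Proofs of the Main Results

We repeatedly use the bound
$$\mathbb E\,|b+vN|^{-p}\le C_p\,(|b|+v)^{-p},\qquad 0\le p<1,\ b\in\mathbb R,\ v\ge0.\tag{3}$$
For $|b|\le v$ it follows from the boundedness of $\phi$. For $|b|>v>0$, split according to whether $|b+vN|\ge|b|/2$. On the remaining interval the density of $b+vN$ is at most $\phi(|b|/2v)/v\le C/|b|$.

### A.1 Facts about the Likelihood Ratio Problem

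Set $r_k(y)=e^y$ for $y\le0$, and $r_0(y)=0$ for $y>0$. Let $v^2$ be the time until the next peek. Backward induction and the identity $\mathbb E[e^{vN-v^2/2}f(N)]=\mathbb Ef(N+v)$ give, for $y>0$,
$$r_{k+1}(y)=\sup_{v>0}\mathbb E\,r_k(y'),\qquad y'=y-v^2/2-vN.\tag{4}$$
We may index the step by $a=y/v-v/2$, which ranges over $\mathbb R$. Then
$$y'=v(y,a)\,(a-N),\qquad v(y,a)=\sqrt{a^2+2y}-a.\tag{5}$$
Induction gives $0\le r_k\le r_{k+1}\le1$. Since $v(y,a)$ increases with $y$, induction also shows that $\lambda\mapsto r_k(\lambda y)$ is nonincreasing on $(0,\infty)$ for each $y\ne0$.

For $y\ge1$ we have $v+|y-v^2/2|\ge\sqrt y/2$. By (3), there is a universal $A\ge1$ such that
$$\mathbb E\,|y'|^{-1/2}\le A\,y^{-1/4}\qquad(y\ge1,\ v>0).\tag{6}$$

**Lemma A.1.** *There is a universal $M$ such that, for all $k\ge0$ and $y_1,y_2>1$,*
$$|r_k(y_1)-r_k(y_2)|\le M\,|\log\log y_1-\log\log y_2|.$$

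*Proof.* Put $g(y)=M+\log(1+|y|)$ with $M\ge1$. For $y,v>0$ put $\theta=v^2/(2y)$, so that $y'=(1-\theta)y-\sqrt{2\theta y}\,N$. We first show that, for large $M$,
$$\mathbb E\,[\,g(y)/g(y')\,]\le1+\theta.\tag{7}$$
Write $\ell=\log(1+y)$ and $\ell'=\log(1+|y'|)$. The constants $C$ below do not depend on $M$.

**Step 1: Short steps.** Let $\theta<1/4$ and $\xi=\ell-\ell'$. The variable $w=(y'-y)/(1+y)$ is Gaussian, with mean in $[-\theta,0]$ and variance at most $\theta/2$. We have
$$|1+w|\le e^{-\xi}\le1+|w|.$$
By (3) this implies $\mathbb E\xi^4\le C$. On $\{|w|\le1/2\}$ it implies $\xi\le-w+w^2$ and $|\xi|\le2|w|$. The complementary event has probability at most $C\theta^2$. Applying Cauchy–Schwarz on that event, we obtain $\mathbb E\xi\le C\theta$ and $\mathbb E\xi^2\le C\theta$. Now
$$\frac{g(y)}{g(y')}=1+\frac{\xi}{g(y)}+\frac{\xi^2}{g(y)g(y')},$$
so the left side of (7) is at most $1+2C\theta/M$.

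**Step 2: Long steps.** Let $\theta\ge1/4$. Put $\delta=(1-\theta)_+\le3/4$ and $D=\min\{\log(1/\delta),\ell/2\}$. Then
$$1+|1-\theta|y+\sqrt{2\theta y}\ge e^{\ell-D}/\sqrt2 .$$
By (3), the variable $\xi=(\ell-D-\ell')_+$ satisfies $\mathbb Ee^{\xi/2}\le C$.

Let $h=g(y)-D$, so that $h\ge M+D$. Since $g(y')\ge\max\{h-\xi,1\}$, we have $h/g(y')\le1+\xi/g(y')\le1+\xi$. Substituting the last bound into the middle expression gives $h/g(y')\le1+\xi(1+\xi)/h$. Hence
$$\mathbb E\frac{g(y)}{g(y')}\le\Big(1+\frac Dh\Big)\Big(1+\frac Ch\Big)\le1+\frac{D+2C}{M+D}.$$
The right side is at most $2-\delta\le1+\theta$ whenever $\delta(M+D)\le M-2C$. This holds for large $M$, because $\delta\le3/4$ and $\delta D\le1/e$. So (7) is proved.

**Step 3: Induction.** We claim that $r_k$ is locally Lipschitz away from $0$, with $|y\,r_k'(y)|\le M/g(y)$ almost everywhere. For $y<0$ this follows from $|y|(1+|y|)\le e^{|y|}$. For $y>0$ it is trivial when $k=0$.

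Assume the claim for $k$. With $a$ held fixed in (5), we have $\partial\log v/\partial\log y=1/(1+\theta)$. By Fubini's theorem and (7), the change in $\mathbb E\,r_k(v(y,a)(a-N))$ between any two points $0<y_1<y_2$ is at most
$$\int_{y_1}^{y_2}\frac1{1+\theta}\,\mathbb E\frac M{g(y')}\,\frac{dy}y\le\int_{y_1}^{y_2}\frac{M\,dy}{y\,g(y)}$$
in absolute value. The supremum over $a$ obeys the same bound, which proves the claim for $k+1$. The lemma follows since $g(y)\ge\log y$. ∎

*Proof of Theorem 3.3.*

**Part (a).** Direct optimization gives $r_1(y)=e^y\bar\Phi(\sqrt{2y})\asymp(1+y)^{-1/2}$ for $y>0$. In particular $r_1(y)\le|y|^{-1/2}$ for all $y\neq0$.

Suppose that $r_k(y)\le C_k|y|^{-\beta_k}$ for all $y\ne0$, with $C_k\ge1$. For $y\ge1$, Jensen's inequality and (6) give
$$r_{k+1}(y)\le C_kA^{2\beta_k}|y|^{-\beta_{k+1}}.$$
For $y<1$ this bound is trivial. So we may take $C_k\le A^2$ for every $k$. Together with $r_k\le1$, this proves the upper bound.

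Suppose next that $r_k(y)\ge b_k(1+y)^{-\beta_k}$ for $y>0$. Take $a=k$ in (5), so that $v\le\sqrt{2y}$. On $\{|N|<k\}$ we have $y'>0$ and $1+y'\le3k\sqrt{1+y}$. We may therefore take
$$b_{k+1}=b_k\,\mathsf P(|N|<k)\,(3k)^{-\beta_k}.$$
These constants stay bounded away from zero.

**Part (b).** Let $\ell=\log y$ be large. Taking $a=\ell$ in (5) gives
$$r_{k+1}(y)\ge r_k(\ell^3\sqrt y)-1/\ell.$$
For every $v$, Markov's inequality and (6) give
$$\mathsf P\big(|y'|<\ell^{-3}\sqrt y\big)\le A\ell^{-3/2}.\tag{8}$$
Values $y'\le-\ell^{-3}\sqrt y$ contribute at most $\exp(-\ell^{-3}\sqrt y)$ to (4). Hence
$$r_{k+1}(y)\le r_k(\ell^{-3}\sqrt y)+1/\ell.$$
By Lemma A.1, $|r_{k+1}(y)-r_k(\sqrt y)|\le C\ell^{-1}\log\ell$ for all $k\ge0$. Apply this at $y^2,y^4,y^8,\dots$. The errors sum to $O(\ell^{-1}\log\ell)$, which proves both the existence of $\Pi$ and the rate.

**Part (c).** Monotonicity, the Lipschitz property and the order of $\Pi$ follow from the corresponding properties of $r_k$. For fixed $y$, increasingly fine and long deterministic grids show that $r_K(y)\to1$. Letting $K\to\infty$ and then $y\to\infty$ in (b) gives $\Pi(\infty)=1$.

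It remains to show that $\Pi<1$. First, $\sup_{y>0}r_k(y)<1$ for every $k$, by induction from (5). Indeed, if $a\ge-1$, then $y'>0$ with probability at least $\Phi(-1)$. If $a<-1$, then $v>2$, and $y'<-2$ with probability at least $1/2$.

Put $f_k=\min\{1/2,1-r_k\}$. For large $\ell=\log y$, (8) gives
$$f_{k+1}(y)\ge(1-1/\ell)\,f_k(\ell^{-3}\sqrt y).$$
The numbers $\ell_j=2^j-10j$ satisfy $\ell_{j+1}/2-3\log\ell_{j+1}\ge\ell_j$ for large $j$. Thus, for each integer $n\ge0$ and all large $j$,
$$f_{n+j+1}(e^{\ell_{j+1}})\ge(1-1/\ell_{j+1})\,f_{n+j}(e^{\ell_j}).$$
The infinite product of these factors is positive, and $r_{n+j}(e^{\ell_j})\to\Pi(n)$ by (b). Hence $\Pi(n)<1$. ∎

### A.2 A Change of Measure for the Square-Root Boundary

Put $H_k(z,\Lambda)=\phi(z)V_k(z,\Lambda)/\phi(c)$. This function is even in $z$. The identity
$$z^2+(ys-z)^2/\eta^2=y^2+(y-zs)^2/\eta^2$$
turns (1) into
$$H_{k+1}(z,\Lambda)=\sup_{s^2\le\Lambda}\ s\,\mathbb E\,H_k(Y,\Lambda/s^2),\qquad Y=zs+\eta N,\quad|z|<c.\tag{9}$$
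We also have
$$p_K(c)=2\bar\Phi(c)+2\phi(c)\int_0^cH_{K-1}(z,\Delta)\,dz.\tag{10}$$

There is a pathwise version of (9). Let $\mathsf Q_z$ be the law under which $W(1)=z$ and $W$ then has a constant drift drawn from $\mathcal N(z,1)$. Its density up to time $t$, with respect to $\mathsf P(\cdot\mid W(1)=z)$, is $t^{-1/2}\phi(z)/\phi(Z_t)$. For a stopping time $\tau$ and an event $E\subseteq\{\tau<\infty\}$ determined at time $\tau$, it follows that
$$\phi(z)\,\mathsf P(E\mid W(1)=z)=\mathbb E_{\mathsf Q_z}\big[\sqrt\tau\,\phi(Z_\tau);E\big].\tag{11}$$
A covariance computation shows that, under $\mathsf Q_z$, the process $Z_t/\sqrt t-z$ is a Wiener process evaluated at $1-1/t$. Consequently $Z$ has the transitions $z\mapsto Y$ of (9), and
$$\mathsf Q_z\Big(\sup_{t\ge1}\big|Z_t/\sqrt t-z\big|>\sqrt c\Big)\le2e^{-c/2}.\tag{12}$$

### A.3 Proof of Theorem 3.2

For $0<|z|<c$ and $0<\beta\le1/2$, define
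$$\eta_*=\eta_*(z)=\frac{\sqrt{c^2-z^2}}{|z|},\qquad F_\beta(z)=\frac c{|z|}(c\eta_*)^{-2\beta}=\frac{c^{1-2\beta}\,|z|^{2\beta-1}}{(c^2-z^2)^{\beta}}.$$
For $z>0$, the step $\eta=\eta_*$ is the one with $\mathbb EY=c$. Call a sequence of triples $(c,z,\Lambda)$ with $0<z<c$ *interior* if
$$z\to\infty,\qquad c^2-z^2\to\infty,\qquad\liminf\,(\Lambda-1)/\eta_*^2>1 .$$
In this subsection, constants may depend on $k$.

**Lemma A.2.** *Fix $k\ge1$.*

*(i) For $c\ge2$ and $0<|z|<c$, $\ H_k(z,\infty)\le C\,F_{\beta_k}(z)$.*

*(ii) Along every interior sequence, $H_k(z,\Lambda)/F_{\beta_k}(z)\to\kappa_k$.*

*Proof.* We take $z>0$ and use induction on $k$.

**Step 1: One peek.** By Cauchy–Schwarz, $(cs-z)/\eta\ge\sqrt{c^2-z^2}$, with equality at $\eta=\eta_*$. So the best probability of landing above $c$ in (1) is $\bar\Phi(\sqrt{c^2-z^2})$. The probability of landing below $-c$ is at most $\bar\Phi(c)$, and it contributes at most $\phi(z)F_{1/2}(z)$ to $H_1$. Since $F_{1/2}(z)=(c^2-z^2)^{-1/2}$, Mills' ratio gives (i) and (ii).

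**Step 2: A bound for every step length.** Assume the lemma for $k$. Write $\beta=\beta_k$ and
$$G=F_{\beta/2}(z)=(c/z)(c\eta_*)^{-\beta}.$$
We have $\int_{-c}^cF_\beta\le Cc^{1-2\beta}$ and, for $0<|y|<c$,
$$F_\beta(y)\le C\Big\{(c|c-y|)^{-\beta}\,1\{y\ge c/2\}+(c|c+y|)^{-\beta}+c^{1-4\beta}|y|^{2\beta-1}\Big\}.\tag{13}$$
Split $s\,\mathbb EH_k(Y,\Lambda/s^2)$ into $I_1+I_2+I_3$, according to whether $|Y|\ge c$, $-c<Y<c/2$, or $c/2\le Y<c$. First,
$$I_1\le H_1(z,\infty)\le CG\,(c\eta_*)^{\beta-1}.$$

If $zs>2c$, then $s/\eta\le2$, and the density of $Y$ on $(-c,c)$ is at most $\phi(z/2)/\eta$. Hence $I_2+I_3\le Cc^{1-2\beta}/z$.

If $zs\le2c$, then (3) and (13) give
$$I_2\le Cs\big\{c^{-2\beta}+c^{1-4\beta}(zs)^{2\beta-1}\big\}\le\frac{Cc^{1-2\beta}}z,\qquad I_3\le\frac{Cc^{1-\beta}}{z\,(\eta+|c-zs|)^{\beta}}.$$

Since $\eta_*\le c/z$, we have $c^{1-2\beta}/z\le Gz^{-\beta}$. In both cases, therefore,
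$$\frac{I_1+I_2}G\le C\big\{(c\eta_*)^{\beta-1}+z^{-\beta}\big\},\qquad\frac{I_3}G\le C\Big\{\Big(\frac{\eta_*}{\eta+|c-zs|}\Big)^\beta+z^{-\beta}\Big\}.\tag{14}$$

The map $\eta\mapsto zs$ is convex and increasing. It equals $z$ at $0$ and $c$ at $\eta_*$. It follows that
$$|c-zs|\ge\omega\,|\eta-\eta_*|,\qquad\omega=\frac{c-z}{\eta_*}=\frac{z\sqrt{c^2-z^2}}{c+z}\ge\frac{\min\{z,\sqrt{c^2-z^2}\}}3 .\tag{15}$$

**Step 3: Proof of (i).** Note that $c\eta_*\ge\sqrt{c^2-z^2}$. If $z\ge1$ and $c^2-z^2\ge1$, then (15) gives $\eta+|c-zs|\ge\eta_*/3$, and (14) proves the claim.

If $c^2-z^2<1$, then $H_{k+1}\le\phi(z)/\phi(c)\le\sqrt e$, while $G\ge1/2$.

Finally let $z<1$. Then $I_1\le CG$ and $G\ge c^{1-2\beta}z^{\beta-1}$. For $\eta\ge1$, the density of $Y$ is at most $1/s$, so $I_2+I_3\le Cc^{1-2\beta}$. For $\eta<1$, we have $|c\pm zs|\ge c/4$, so (3) and (13) give
$$I_2+I_3\le C\big(c^{-2\beta}+c^{1-4\beta}z^{2\beta-1}\big).$$
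Both bounds are at most $CG$.

**Step 4: Proof of (ii).** Along an interior sequence we have $\omega\to\infty$, $c\eta_*\to\infty$ and $\eta_*/c\to0$. By (14), $(I_1+I_2)/G\to0$ uniformly in $\eta$.

Take any feasible sequence of steps and put $a=(c-zs)/\eta_*$. After passing to a subsequence, either $|a|\to\infty$ or $a\to a_0\in\mathbb R$. In the first case, $I_3/G\to0$ by (14).

In the second case, $\eta/\eta_*\to1$ by (15), and $s\sim c/z$. The density of $(c-Y)/\eta_*$ at $v$ tends to $\phi(v-a_0)$ and is eventually bounded by $Ce^{-v^2/4}$. Fix $v>0$ and put $y=c-v\eta_*$. Then
$$y\sim c,\qquad c^2-y^2\sim2vc\eta_*\to\infty,\qquad\eta_*(y)^2\sim2v\eta_*/c=o\big(\min\{1,\eta_*^2\}\big).$$
On the other hand, $\Lambda/s^2-1=(\Lambda-1-\eta^2)/(1+\eta^2)$ is eventually at least a positive constant times $\min\{1,\eta_*^2\}$. So the sequence $(c,y,\Lambda/s^2)$ is interior, and the induction hypothesis yields
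$$s\,H_k(y,\Lambda/s^2)/G\to\kappa_k(2v)^{-\beta}.$$
By (i), the left side is at most $Cv^{-\beta}$ whenever $c/2\le y<c$. Dominated convergence now gives
$$I_3/G\to\kappa_k\int_0^\infty(2v)^{-\beta}\phi(v-a_0)\,dv.$$
Every $a_0$ can be attained. The equation $c-zs=a_0\eta_*$ has a solution once $\omega\ge a_0$, and this solution is eventually feasible because $\eta\sim\eta_*$. Taking the supremum in (9) and using (2) proves (ii). ∎

*Proof of Theorem 3.2.* Put $z=c\rho$ in (10), and recall that $\beta=\beta_{K-1}$. For $\Delta^{-1/2}<\rho<1$, the sequence $(c,c\rho,\Delta)$ is interior. Hence
$$c^{2\beta}H_{K-1}(c\rho,\Delta)\to\kappa_{K-1}\,\rho^{2\beta-1}(1-\rho^2)^{-\beta}.$$
For $0<\rho<\Delta^{-1/2}$, every feasible step has $c-zs\ge c(1-\rho\sqrt\Delta)$, and the limit is zero. For $K\ge3$ this follows from (14). For $K=2$ it follows from $H_1\le\sqrt\Delta\,\sup_\eta\mathsf P(|Y|\ge c)$ and the Gaussian tail bound.

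Lemma A.2(i) justifies dominated convergence, and the term $2\bar\Phi(c)$ is negligible. The substitution $u=\rho^2$ completes the proof. ∎

### A.4 Proofs of Theorem 3.4 and Proposition 3.5

We compare $H_k$ with $r_k$. In this subsection $\Delta$ is finite and constants depend only on $\Delta$. We take $c$ large, and the threshold does not depend on $k$. Let $H_k^+$ be defined like $H_k$, but for the event of seeing $Z\ge c$.

**Lemma A.3** (Upper comparison). *For $k\ge0$ and $|z|<c$,*
$$H_k^+(z,\Delta)\le(1+Cc^{-1/2})\,\frac cz\,r_k\big(c(c-z)\big)\,1\big\{z\ge c/\sqrt\Delta-\sqrt c\big\}+Ce^{-c/2}.$$

*Proof.* Fix a plan, and let $\tau$ be its first peek with $Z_\tau\ge c$, or $\infty$ if there is none. Consider a step under $\mathsf Q_z$ from any state $z'<c$, and put $y=c(c-z')$ and $v=c\eta$. Since $0\le s-1\le\eta^2/2$, the next state $Y$ satisfies
$$c(c-Y)=\tilde y-v^2/2-vN,\qquad\tilde y=y+v^2/2-cz'(s-1)\ge y .$$
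Hence $\mathbb E\,r_j(c(c-Y))\le r_{j+1}(\tilde y)\le r_{j+1}(y)$ for every $j$. Iterating over the $k$ peeks gives
$$\mathbb E_{\mathsf Q_z}\big[e^{c(c-Z_\tau)};\tau<\infty\big]\le r_k\big(c(c-z)\big).$$

Now use (11) and the inequality $\phi(Z_\tau)/\phi(c)\le e^{c(c-Z_\tau)}$. The event in (12) and the event $\{Z_\tau>c+1\}$ contribute at most $Ce^{-c/2}$. Outside them, $\tau\le\Delta$ forces $z\ge c/\sqrt\Delta-\sqrt c$ and $\sqrt\tau\le(c+1)/(z-\sqrt c)$. ∎

**Lemma A.4** (Lower comparison). *Let $k\ge3$, $1\le a\le\log c$ and $(1+c^{-1/2})\,c/\sqrt\Delta\le z<c$. Then*
$$H_k(z,\Delta)\ge(1-Cc^{-1/2})\,\mathsf P(|N|<a)^2\,\frac cz\;r_{k-2}\big(Ca^{3/2}\sqrt c\big).$$

*Proof.*

**Step 1: Near the boundary.** Start from $W(1)=c-d$ with $0<d\le1$. The curve $c\sqrt t$ lies below its tangent $c(1+t)/2$. With $B(u)=c\{W(1+u/c^2)-W(1)\}$, the process is above the tangent exactly when $B(u)-u/2\ge cd$.

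By Ville's inequality for $e^{B(u)/2-u/8}$, this happens at some $u\ge U$ with probability at most $e^{-cd/2-U/8}$. Since $\phi(c-d)/\phi(c)=e^{cd-d^2/2}$, we obtain
$$H_j(c-d,\Lambda)\ge e^{-d^2/2}\,r_j(cd)-e^{cd/2-c^2(\Lambda-1)/8}.\tag{16}$$
The last term is at most $e^{-c}$ when $\Lambda\ge1+c^{-1/2}$.

**Step 2: Two peeks to get there.** In (9), choose $\eta\in(0,\eta_*)$ with $c-zs=a\eta$. On $\{|N|<a\}$,
$$0<c-Y<2a\eta_*\le Ca\sqrt{(c-z)/c}.$$
Apply this rule twice. With probability $\mathsf P(|N|<a)^2$, the distance to $c$ lies in $(0,Ca]$ after the first step and in $(0,Ca^{3/2}c^{-1/2}]$ after the second. The two factors $s$ satisfy
$$(1-Ca/c)\,c/z\le s_1\le c/z,\qquad1\le s_2\le1+Ca/c .$$
So the remaining horizon $\Delta/(s_1s_2)^2$ is at least $1+c^{-1/2}$. Now apply (16) with $j=k-2$. By Theorem 3.3(a), $r_{k-2}(Ca^{3/2}\sqrt c)\ge1/c$, so the term $e^{-c}$ is absorbed into the relative error. ∎

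*Proof of Theorem 3.4.* For $K\le3$, part (a) follows from $p_1=2\bar\Phi$ and Theorem 3.2. Part (b) then holds because $p_K/(c\phi(c))$ and $\Pi(K-2-\log_2\log c)$ are both $O(c^{-1/2})$. Part (a) is also trivial for bounded $c$. So let $4\le K<\infty$ and let $c$ be large.

By symmetry and a union bound,
$$p_K(c)\le4\bar\Phi(c)+2\phi(c)\int_{-c}^cH^+_{K-1}(z,\Delta)\,dz.\tag{17}$$
Lemma A.3 and Theorem 3.3(a) bound the integral by $Cc^{1-2^{2-K}}$. Lemma A.4 with $a=1$, Theorem 3.3(a) and (10) give the matching lower bound. This proves (a).

For (b), put $\varepsilon=\log\log c/\log c$ and $\pi_K=\Pi(K-2-\log_2\log c)$. By Theorem 3.3(b) and (c), uniformly in $K$ and in $0\le z\le c-c/\log c$,
$$r_{K-1}\big(c(c-z)\big)=\pi_K+O(\varepsilon),\qquad r_{K-3}\big(C(\log c)^{3/2}\sqrt c\big)=\pi_K+O(\varepsilon).\tag{18}$$
The range $c-c/\log c<z<c$ contributes $O(c/\log c)$ to the integral in (17). Use Lemma A.3 in (17), and Lemma A.4 with $a=\log c$ in (10). Since
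$$2\int_{c/\sqrt\Delta}^c\frac cz\,dz=c\log\Delta,$$
both bounds equal $c\phi(c)\log\Delta\,\{\pi_K+O(\varepsilon)\}$. The case $K=\infty$ of both parts follows by letting $K\to\infty$. ∎

*Proof of Proposition 3.5.* Put $b(t)=\sqrt{c^2+\log t}$. Since $b$ is increasing, scaling shows that the first peek is best made at time $1$. Let $h_K(z)$ be $\phi(z)/\phi(c)$ times the optimal conditional probability given $Z_1=z$. Let $\tau$ denote the first peek with $|Z_\tau|\ge b(\tau)$. By (11),
$$h_K(z)=\sup\ \mathbb E_{\mathsf Q_z}\big[\phi(Z_\tau)/\phi(b(\tau));\tau<\infty\big]\le1.$$

Fix $0<\rho<1$ and $1<t_-<\rho^{-2}<t_+$, and let $z=c\rho$. Outside the event in (12), for large $c$, we have $0<Z_t<b(t)$ for $t\le t_-$ and $Z_t\ge b(t)+1$ for $t\ge t_+$. Up to $o(1)$, only the event $\{\tau\le t_+,\ Z_\tau\ge b(t_-)\}$ therefore contributes to $h_K(z)$. Conversely, seeing $|Z|\ge b(t_+)$ by time $t_+$ is a miscoverage.

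Write the critical value as a third argument of $H$. Since $\phi(b(t))=t^{-1/2}\phi(c)$, we get
$$t_+^{-1/2}H_{K-1}\big(z,t_+;b(t_+)\big)\le h_K(z)\le t_-^{-1/2}H^+_{K-1}\big(z,t_+;b(t_-)\big)+o(1).$$
Lemmas A.3 and A.4 and the estimates (18) now give, uniformly in $K$,
$$\frac{\pi_K}{\rho\sqrt{t_+}}-o(1)\le h_K(c\rho)\le\frac{\pi_K}{\rho\sqrt{t_-}}+o(1).$$
For $K\le3$ the lower bound holds because $\pi_K\to0$. Letting $t_\pm\to\rho^{-2}$ shows that $\sup_K|h_K(c\rho)-\pi_K|\to0$. Finally,
$$p_K^{\rm RS}(c)=2\bar\Phi(c)+2c\phi(c)\int_0^1h_K(c\rho)\,d\rho,$$
and bounded convergence completes the proof. ∎

### A.5 Proof of Proposition 3.1

Normalize the data to have mean $0$ and variance $1$, and let $S_n$ be their partial sums. Deterministic grids, together with the continuity of $p_\infty$, show that $p_K\uparrow p_\infty$.

**Step 1: Known variance.** Consider the walk $S_{mt}/\sqrt m$, for $t\in[1,\Delta]\cap m^{-1}\mathbb N$, with boundary $\pm c\sqrt t$. Let $U_{k,m}(t,w;c)$ be the optimal probability of seeing an exit, from position $w$ at time $t$, with $k$ peeks left. The increments are independent, so these values obey the discrete analogue of (1). We claim that
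$$U_{k,m}(t_m,w_m;c_m)\to V_k\big(w/\sqrt t,\Delta/t\big)$$
whenever $(t_m,w_m,c_m)\to(t,w,c)$ and $|w|\ne c\sqrt t$. In this step $c_m$ denotes an arbitrary sequence.

The claim is clear for $k=0$ and for $|w|>c\sqrt t$. Assume it for $k$, let $|w|<c\sqrt t$, and take next peeks $t_m'\to t'$. By the central limit theorem, the next position converges in law to $w+\sqrt{t'-t}\,N$. This limit is almost surely off the boundary, even if $t'=t$. Skorokhod's representation and bounded convergence show that the expected value of the step converges.

Every sequence $t_m'$ has a convergent subsequence, and every $t'\in[t,\Delta]$ is the limit of such a sequence. So the suprema converge, which proves the claim for $k+1$. The same argument applies to the first peek. The optimal probability at critical value $c_m$ thus tends to $p_K(c)$ for every sequence $c_m\to c$. This also implies that $p_K$ is continuous.

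**Step 2: Estimated variance.** By the strong law, there are $\epsilon_m\downarrow0$ such that $\mathsf P(\sup_{n\ge m}|\hat\sigma_n-1|>\epsilon_m)\to0$. For every plan, the miscoverage is therefore squeezed between its known-variance values at $c(1\pm2\epsilon_m)$, up to an error that does not depend on the plan. Step 1 gives $p_{K,m}(c)\to p_K(c)$ for each fixed $K$.

**Step 3: Uniformity in $K$.** For $K\ge K_0$, the quantity $p_{K,m}(c)$ lies between $p_{K_0,m}(c)$ and the miscoverage over all of $[m,\Delta m]$. The latter tends to $p_\infty(c)$ by Donsker's theorem. Hence
$$\limsup_{m\to\infty}\ \sup_K\ |p_{K,m}(c)-p_K(c)|\le p_\infty(c)-p_{K_0}(c).$$
Letting $K_0\to\infty$ completes the proof. ∎
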